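# One side cuts and the curse of dimensionality in a stochastic filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** The filter method F-OSCARS shrinks its sampling boxes one face at a time, and its authors remark that this brings a curse of dimensionality. We examine in what sense this is true. First fix the depth of the cuts. Consider a smooth convex objective whose descent directions point away from nearby bounds. With a small enough minimum box size, the method needs $O(n^3)$ evaluations, up to conditioning and logarithms. On a certain maximum of two spherical quadratics, however, it misses a fixed accuracy for $\exp(\Omega(\sqrt n))$ evaluations with high probability. This holds from its own random start, for every minimum box size. The bound becomes $\exp(\Omega(n/\log n))$ when that size is inverse polynomial. Cuts of depth of order $n^{-1/2}$ remove the obstruction. With such cuts and one small change to the box update, the full filter method is polynomial on convex programs with smooth constraints and boundedly many smooth objective pieces, under similar conditions on the bounds and the box size.

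**Keywords** Filter · OSCARS · Random search · Evaluation complexity · Non-smooth optimization

## 1 Introduction

Consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where the box $\Omega$ has been scaled to $[0,1]^n$. Infeasibility is measured by $\theta(x)=G(\|[g(x)]_+\|)$, with $G$ continuous, strictly increasing, and zero at zero.

Price, Reale and Robertson [12] solve (1) by combining a filter [2] with one side cut accelerated random search, or OSCARS [11]. Their method, F-OSCARS, attaches a box to each filter point. An iteration picks one such point $c$, called the control point, and draws $x$ uniformly from its box. If the sample is unsuccessful, one face of the box is moved so that it passes through $Ac+(1-A)x$. We call $A\in(0,1)$ the depth of the cut. The experiments in [12] use $A=0.9$.

At the end of [12, Sect. 5] it is remarked, without proof, that cutting a single face exposes F-OSCARS to the curse of dimensionality. One cost is evident: shrinking a box by a constant factor takes about $n$ cuts. That cost is only polynomial. We ask whether one side cuts can make an easy problem take superpolynomial time.

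They can, because they leave $c$ off centre. In high dimensions the displacement of the centre of the box outweighs the random part of a sample in some directions. As the box shrinks, this displacement follows a nearly deterministic cycle whose suitably scaled average is zero. The samples therefore cannot avoid a half-space of descent directions, and smooth convex problems stay tractable (Theorem 7). They can avoid the intersection of two half-spaces. On a function with a single kink the method is then carried along the kink in one direction only, and stalls (Theorem 9). Shallow cuts keep the boxes nearly centred, and restore a polynomial bound (Theorem 13). Both upper bounds assume that descent directions point away from nearby bounds, and the second uses a slightly changed box update.

Almost sure convergence is known for accelerated random search [1], for OSCARS and its successor [11,13], and for F-OSCARS [12]. We know of no earlier polynomial upper bound for one side cuts, nor of a superpolynomial lower bound caused by them. Neal [9] discusses shrinking a box along one axis, by a different rule, in slice sampling.

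Polynomial bounds for other random direct searches on smooth problems appear in [3,4,14]. For example, [3] obtains a bound nearly linear in $n$, which is better than the one proved here for OSCARS. Those analyses use symmetric sampling, or require each poll to contain a descent direction with fixed probability. A poll of OSCARS can have exponentially small probability of doing so.

Our hard example is a high dimensional relative of the Dennis–Woods function, on which compass search stalls because it has too few directions [7]. Randomized direct search can also fail to converge when its polls are too small [6]. The failure found here is different, since the method samples full dimensional boxes, revisits every scale, and converges almost surely.

Section 2 studies the sequence of boxes. Sections 3 and 4 treat smooth and non-smooth problems for fixed $A$. Section 5 treats shallow cuts and the full filter, and Sect. 6 concludes.

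## 2 Theoretical development

We first recall the remaining rules of F-OSCARS, with its stopping conditions suspended. A point $x$ dominates $y$ if it is no worse in both $f$ and $\theta$, and better in one. It also dominates $y$ if $\theta(x)<\theta(y)$ and $\theta(y)$ exceeds a threshold $\Theta$. Dominated points are discarded, and a new filter point receives the box $\Omega$. The control point's box is cut unless the sample dominates a filter point. A box whose longest side is at most $h_{\min}\in(0,1)$ is reset to $\Omega$.

A filter with more than $N$ points is pruned. Pruning keeps the least infeasible of the infeasible points. For each pruning mark not exceeding $\Theta$, it also keeps the point of least $f$ among those whose violation is at most that mark. The feasibility tolerance $\tau$ is one of the marks.

If there are no general constraints, the filter is just the best point found for $\psi=f$. The same holds for $\psi=\theta$ if $f$ is constant, or for as long as all samples have $\theta>\Theta$. In these cases F-OSCARS is Algorithm 1. Ties have probability zero for the functions considered below.

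**Algorithm 1** *F-OSCARS when the filter is a single point.*

1. Draw $c=x^{(0)}$ uniformly from $\Omega$, and set $B=\Omega$.
2. Draw $x$ uniformly from $B$. If $\psi(x)<\psi(c)$, set $c=x$ and $B=\Omega$, and repeat this step.
3. Let $i$ maximize $|x_i-c_i|$. Of the two faces of $B$ orthogonal to axis $i$, move the one on the side of $x$ to distance $(1-A)|x_i-c_i|$ from $c$.
4. If no side of $B$ exceeds $h_{\min}$, set $B=\Omega$. Go to step 2.

**Definition 1** (*Sweep*) A sweep at an interior point $c$ of $\Omega$ is the sequence of boxes $B_0=\Omega,B_1,\dots$ and uniform samples $x_k\in B_k$ obtained by applying step 3 after every sample, for ever.

A run of Algorithm 1 consists of initial segments of sweeps, each ended by an improvement or a reset. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $x_0,\dots,x_{k-1}$. In Sects. 2 and 3, $C$ denotes a constant depending only on $A$, which may change between occurrences.

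Index the faces by $j=(i,\pm)$. Let $r_j(k)$ be the distance from $c$ to face $j$ of $B_k$, and let $j_k$ be the face cut by $x_k$. Put

$$y_j(k)=-\log r_j(k),\qquad Z_k=-\log\|x_k-c\|_\infty,\qquad \lambda=-\log(1-A).$$

The cutting rule becomes

$$y_{j_k}(k)\le Z_k,\qquad y_{j_k}(k+1)=Z_k+\lambda. \tag{2}$$

Each cut raises one $y_j$ by at least $\lambda$. So for $z\ge0$,

$$\#\{k:Z_k\le z\}\le 2n(1+z/\lambda). \tag{3}$$

While some side exceeds $h_{\min}$, a sample is at least $h_{\min}/4$ from $c$ with probability at least $1/2$. Hence the expected number of samples before a reset, starting from any box, is at most

$$\Lambda=4n\left(1+\lambda^{-1}\log(4/h_{\min})\right). \tag{4}$$

**Definition 2** (*Front and levels*) Let $X_k(z)=\sum_j(z-y_j(k))_+$. The front $z_k$ is the solution of $X_k(z_k)=2$. A number $z$ is a level of $B_k$ if $z_{k-1}\le z\le z_k$, where $z_{-1}=0$. The index of the first box with level $z$ is denoted by $k(z)$.

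The front is non-decreasing. If $z$ is a level of $B_k$ then $X_k(z)\le2$, so every face of $B_k$ is within $e^{2-z}$ of $c$.

**Lemma 3** *For all $k$ and $z$,* $\;e^{-X_k(z)}\le\mathbb P_k(Z_k\ge z)\le e^{-X_k(z)/2}$.

*Proof* Let $t=e^{-z}$. The probability is a product over the coordinates. A coordinate with face distances $r\ge r'$ contributes the factor $(\min(t,r)+\min(t,r'))/(r+r')$. This equals 1 if $r\le t$. It lies between $t/r$ and $(t/r)^{1/2}$ if $r'\le t<r$. It lies between $t^2/(rr')$ and $t/(rr')^{1/2}$ if $t<r'$. □

In particular $\mathbb P_k(Z_k<z)\ge1-e^{-1}$ while $z_k\le z$. So (3) gives $z_k\to\infty$ almost surely.

Ideally each face would be cut just as the front reaches it, and would move by exactly $\lambda$. We measure the departure from this by

$$Y_k=(z_k-y_{j_k}(k))_+\le2,\qquad D_k=(Z_k-z_k)_+,\qquad d_k=Y_k+D_k .$$

By (2), cut $k$ raises $y_{j_k}$ by an amount in $[\lambda,\lambda+d_k]$. The next lemma bounds these errors independently of $n$ and $c$. Let $\varphi(d)=\min(d,d^2)$.

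**Lemma 4** *There is an absolute constant $\gamma>0$ such that, for every bounded interval $I$ and every $z$,*

$$\mathbb E\exp\Big(\gamma\sum_{k:z_k\in I}\varphi(d_k)\Big)\le e^{C(1+|I|)}
\qquad\text{and}\qquad
\mathbb E\sum_{k:z_k<z}(Z_k-z)_+^2\le C .$$

*Proof* The quantity $\sum_j(z_k-y_j(k))_+^2$ lies in $[0,4]$. Cut $k$ lowers it by at least $Y_k^2-(Y_k-\lambda)_+^2\ge\min(1,\lambda/2)Y_k^2$. The advance of the front then raises it by $\int_{z_k}^{z_{k+1}}2X_{k+1}\le4(z_{k+1}-z_k)$. Sum over all but the last $k$ with $z_k\in I$, and use $Y_k\le2$ for the last. This gives

$$\sum_{k:z_k\in I}Y_k^2\le C(1+|I|). \tag{5}$$

Define $w_k$ by $X_k(z_k-w_k)=1$. Then $w_k\le1$, because $X_k$ has slope at least 1 where it is positive. If $Z_k<z_k-w_k$ then $Y_k\ge w_k$. Convexity gives $X_k(z_k+tw_k)\ge2+t$ for $t\ge0$. So Lemma 3 yields

$$\mathbb P_k(Y_k\ge w_k)\ge\tfrac13,\qquad \mathbb P_k(D_k>tw_k)\le e^{-t/2}. \tag{6}$$

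The first inequality gives $\mathbb E_k e^{-Y_k^2}\le1-w_k^2/6$. For a small absolute $\gamma'>0$, the second gives

$$\mathbb E_k e^{\gamma'\varphi(D_k)}\le1+\gamma'\,\mathbb E_k\big[D_k^2e^{\gamma'D_k}\big]\le1+w_k^2/6 .$$

Since $e^{a-b}\le e^a+e^{-b}-1$ for $a,b\ge0$, we have $\mathbb E_k\exp(\gamma'\varphi(D_k)-Y_k^2)\le1$. The front $z_k$ is known before $x_k$ is drawn. Hence the running product of these exponentials, over those $k$ with $z_k\in I$, is a supermartingale. The first claim now follows, with $\gamma=\gamma'/3$, from (5) and $\varphi(d_k)\le2Y_k^2+3\varphi(D_k)$.

If $z_k<z$, then (6) and $w_k\le1$ give

$$\mathbb E_k(Z_k-z)_+^2\le8w_k^2e^{-(z-z_k)/2}\le24\,e^{-(z-z_k)/2}\,\mathbb E_kY_k^2 .$$

Summing, and applying (5) to unit intervals, proves the second claim. □

Below, $\chi$ denotes the $\lambda$-periodic function equal to $e^{-u}$ on $(0,\lambda]$. In an ideal sweep, a face already cut would be at distance $e^{-z}\chi(y_j(0)-z)$ at level $z$. The mean of $\chi$ over a period is $A/\lambda$, wherever the face started.

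## 3 Smooth problems

A sweep cannot move through a bound, so we restrict the directions considered near one.

**Definition 5** A vector $v$ is *inward at $c$ with margin $s$* if $v_i\ge0$ whenever $c_i<s$, and $v_i\le0$ whenever $c_i>1-s$.

Every vector is inward if $c$ is at least $s$ from the boundary of $\Omega$. The following theorem shows that a whole sweep finds an inward direction about as well as one sample from a centred cube does.

**Theorem 6** *There is $p=p(A)\in(0,1)$ with the following property. Let $0<s\le1/2$, and let $v\ne0$ be inward at $c$ with margin $s$. With probability at least $p$, a sweep at $c$ contains a sample $x$, drawn from a box with a side longer than $ps$, such that*

$$\|x-c\|_\infty\le s\qquad\text{and}\qquad v^T(x-c)\ge ps\|v\|_2. \tag{7}$$

*Proof* Let $z'=-\log s$ and $I=[z',z'+\lambda]$. For $z\in I$ put $u_j(z)=y_j(k(z))-z$ and $\rho_j(z)=\min(1,e^{-u_j(z)})$. By Lemma 3, at least a fraction $e^{-2}$ of $B_{k(z)}$ lies within $e^{-z}$ of $c$. That part of the box is $c+e^{-z}\prod_i[-\rho_{i-},\rho_{i+}]$.

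If face $j$ is still uncut and $u_j(z)>\lambda$, redefine $\rho_j(z)$ to be the larger number $\chi(u_j(z))$. Such a face is a bound within $s$ of $c$, and $v$ does not point towards it. So if $U$ is uniform on $\prod_i[-\rho_{i-},\rho_{i+}]$, the change can only make $v^TU$ stochastically smaller.

*The midpoints average almost to zero.* Let $\delta_j$ be the sum of $d_k$ over the cuts of face $j$ with $z'\le z_k<z'+\lambda$. As $z$ crosses $I$, the function $u_j$ falls at unit speed, and at each of these cuts it jumps by an amount in $[\lambda,\lambda+d_k]$. An antiderivative of $\chi-A/\lambda$ is $\lambda$-periodic and 1-Lipschitz. Integrating between the jumps therefore gives

$$\Big|\int_I\chi(u_j(z))\,dz-A\Big|\le2\delta_j .$$

Now $\rho_j=\chi(u_j)$ unless either $u_j\le0$, or the face has been cut and $u_j>\lambda$. The set of such $z$ has measure at most $\delta_j+a_j+a_j'$. Here $a_j=(-u_j(z'+\lambda))_+$, so that $\sum_j a_j\le2$. Also $a_j'=(Z_k-z')_+$ for the last cut $k$ of face $j$ with $z_k<z'$, and $a'_j=0$ if there is none. Hence

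$$\Big|\int_I\rho_j\,dz-A\Big|\le3\delta_j+a_j+a_j' . \tag{8}$$

By Lemma 4, with probability at least $1/2$,

$$\sum_{k:z_k\in I}\varphi(d_k)+\sum_j(a_j')^2\le C .$$

Assume this event occurs. The $d_k$ and $a'_j$ involved are then bounded. So each face is cut at most $C$ times while the front is in $I$, and $\sum_j\delta_j^2\le C$. Moreover all $\rho_j(z)\ge\rho_0$ for some $\rho_0=\rho_0(A)>0$. Let $\bar u_i(z)=(\rho_{i+}(z)-\rho_{i-}(z))/2$, and let $b_i$ be its average over $I$. Then (8) gives $\sum_ib_i^2\le C$.

*Removing the remaining bias.* The set $J=\{i:|b_i|>\rho_0/6\}$ has at most $C$ members. By averaging, some $z\in I$ satisfies $\sum_{i\notin J}v_i(\bar u_i(z)-b_i)\ge0$. Fix this $z$. Let $P$ be the law of $U$, and let $l_i\in[\rho_0,1]$ be the half-length of its $i$th interval.

Define a product law $P'$ as follows. For $i\in J$, coordinate $i$ is uniform on $[-\rho_0,\rho_0]$. For $i\notin J$, it has density $1-3b_i(u-\bar u_i)/l_i^2$ relative to its law under $P$. This density lies in $[\frac12,\frac32]$, and gives mean $\bar u_i-b_i$. We have

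$$\int(dP'/dP)^2\,dP\le\rho_0^{-|J|}\prod_{i\notin J}(1+3b_i^2/l_i^2)\le C. \tag{9}$$

Under $P'$, the variable $v^TU$ has non-negative mean and variance at least $\rho_0^2\|v\|_2^2/6$. Its fourth central moment is at most $C\|v\|_2^4$. By Hölder's inequality, the positive part of the centred variable has mean at least $\|v\|_2/C$. The Paley–Zygmund inequality then gives $P'(v^TU\ge\|v\|_2/C)\ge1/C$. By (9) and the Cauchy–Schwarz inequality, the same holds for $P$ with a larger $C$.

Finally, a face with $y_j(0)\le\log2$ is never redefined, so $B_{k(z)}$ has a side of length at least $\rho_0(1-A)s$.

Thus, for some $p'=p'(A)>0$, with probability at least $1/2$ the sweep contains a box with two properties. It has a side longer than $p's$, and at least a fraction $p'$ of it satisfies (7) with $p'$ in place of $p$. The first such box can be recognized before it is sampled. So $p=p'/2$ suffices. □

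Algorithm 1 accepts the first improvement in a sweep, which may be much smaller than the one provided by Theorem 6. A dilation argument, familiar from pure adaptive search [10], limits this loss to a factor of order $n$.

**Theorem 7** *Let $\psi$ be convex on $\Omega$, with an $L$-Lipschitz gradient and minimum $\psi^*$. Let $\epsilon,\mu>0$ and $0<r_0\le1/2$. Suppose that wherever $\psi^*+\epsilon<\psi(x)\le\psi(x^{(0)})$, the vector $-\nabla\psi(x)$ is inward with margin $r_0$, and*

$$\|\nabla\psi(x)\|_2^2\ge2\mu(\psi(x)-\psi^*). \tag{10}$$

*Let $h_{\min}\le p^2\min\{r_0,\sqrt{\mu\epsilon}/(nL)\}$. Given $x^{(0)}$, the expected number of evaluations until Algorithm 1 reaches $\psi^*+\epsilon$ is at most*

$$Cn^2\Big(\frac{nL}{\mu}+\frac{\sqrt n}{r_0}\Big)\log\frac e{h_{\min}}\,\log\Big(e+\frac{\psi(x^{(0)})-\psi^*}{\epsilon}\Big).$$

*Proof* Let $\psi(c)>\psi^*+\epsilon$. Put $v=-\nabla\psi(c)$ and $s=\min\{r_0,p\|v\|_2/(nL)\}$, so that $h_{\min}\le ps$. A sample satisfying (7) lowers $\psi$ by at least

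$$ps\|v\|_2-Lns^2/2\ge\Gamma:=ps\|v\|_2/2 .$$

Convexity gives $\|v\|_2\ge(\psi(c)-\psi^*)/\sqrt n$. With (10) this yields

$$\Gamma\ge\frac{\psi(c)-\psi^*}{C(nL/\mu+\sqrt n/r_0)} .$$

Call a box *rich* if it contains a point $x^\circ$ with $\psi(x^\circ)\le\psi(c)-\Gamma$. The boxes are nested. So by Theorem 6, with probability at least $p$ the sweep is ended by an improvement drawn from a rich box $B$.

Given $B$, this improvement is uniform on the convex set $B\cap\{\psi<\psi(c)\}$. Shrink that set towards $x^\circ$ by the factor $1-1/(2n)$. At least half of the volume remains, and there $\psi\le\psi(c)-\Gamma/(2n)$. So each sweep gains $\Gamma/(2n)$ with conditional probability at least $p/2$. Multiplying the resulting expected number of sweeps by (4) proves the theorem. □

Condition (10) holds if $\psi$ is $\mu$-strongly convex. For any convex $\psi$ it holds with $\mu=\epsilon/(2n)$. The theorem also covers the reduction of infeasibility while $\theta>\Theta$, when the constraints are smooth and convex and $\theta$ uses the 2-norm. One then takes $\psi=\|[g]_+\|_2^2$.

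## 4 A non-smooth problem

Let $n$ be divisible by 4, and split the coordinates into two blocks of equal size. In this section $\langle u,v\rangle=u^Tv/n$ and $|u|=\langle u,u\rangle^{1/2}$. Write the means of a vector $u$ over the first and second blocks as $\alpha(u)+\beta(u)$ and $\alpha(u)-\beta(u)$. Let $\Pi u$ be $u$ with its block means subtracted. Then

$$|u|^2=\alpha(u)^2+\beta(u)^2+|\Pi u|^2 .$$

**Example 1** Let $\sigma>0$. Let $x^*_i=\frac12+\frac A5$ on the first block, and $x^*_i=\frac12-\frac A{10}$ on the second. Put

$$\psi(x)=|x-x^*|^2+\sigma\,|\beta(x-x^*)| .$$

This is the maximum of two quadratics whose Hessians are the same multiple of the identity. Its minimum is zero, and all coordinates of its minimizer lie in $[0.4,0.7]$. The functional $\beta$ measures movement across the kink, and $\alpha$ measures movement in one direction along it. Constants in this section may depend on $A$ and $\sigma$.

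### 4.1 The centres of the boxes

Given a sweep and a number $H$, let $\Delta_j$ be the sum of $d_k$ over the cuts of face $j$ with $z_k\le H$.

**Lemma 8** *There are $\kappa_1\in(0,1)$ and numbers $z^+,z^-$, depending only on $A$, such that the following holds for small $\eta>0$ and $n\ge2\eta^{-2}$. Suppose $|c-x^*|\le\eta$ and $\sum_j\Delta_j\le\eta^2n$. Let $\bar x$ be the centre of a box with level $z\in[2,H]$, and let $s=e^{-z}$. Then*

(a) $\alpha(\bar x-c)+|\beta(\bar x-c)|\ge\kappa_1s$;

(b) $\pm\beta(\bar x-c)\ge\kappa_1s$ *if $z\equiv z^\pm$ modulo $\lambda$*;

(c) $\langle\Pi c,\bar x-c\rangle\ge-C\eta^2s$.

*Proof* Let $y_j$ and $r_j$ refer to the given box, and let face $j$ have been cut $m_j$ times. Put $E_j=\Delta_j+(z-y_j)_+$. Then $\sum_jE_j\le2\eta^2n$ and $r_j\le e^2s$. By (2),

$$0\le y_j-y_j(0)-m_j\lambda\le E_j,\qquad y_j\ge z-E_j,\qquad y_j\le z+\lambda+E_j, \tag{11}$$

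where the last inequality holds provided $m_j\ge1$ or $y_j(0)\le z$.

If $c$ were $x^*$, the numbers $y_j(0)$ would take four values $y^*_j$. Labelled by block and side, they satisfy

$$y^*_{1-}<y^*_{2+}<y^*_{2-}<y^*_{1+}<y^*_{1-}+\lambda . \tag{12}$$

The last inequality says that $\frac12-\frac A5>(1-A)(\frac12+\frac A5)$. Let $\delta_0$ be a third of the smallest gap in (12).

All but $4\eta n$ faces have $E_j\le\sqrt\eta$ and belong to a coordinate with $|c_i-x_i^*|\le\sqrt\eta$. For these, $y_j(0)=y_j^*+O(\sqrt\eta)\le2$. If $z$ is at least $\delta_0$ from $y_j^*+\lambda\mathbb Z$, then (11) gives $r_j/s=\chi(y_j^*-z)+O(\sqrt\eta)$. So when $z$ is this far from both values belonging to block $b$, the mean of $\bar x-c$ over that block is

$$\tfrac s2\big(\chi(y^*_{b+}-z)-\chi(y^*_{b-}-z)+O(\sqrt\eta)\big).$$

The difference of the two values of $\chi$ is bounded away from zero. Working modulo $\lambda$, for block 1 it is positive on $(y^*_{1-},y^*_{1+})$ and negative on the complementary arc. For block 2 it is negative on $(y^*_{2+},y^*_{2-})$ and positive on the complementary arc.

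Hence the first block mean is at least $\kappa_1s$ when $z$ is within $\delta_0$ of $[y^*_{2+},y^*_{2-}]$, and the second is at least $\kappa_1s$ otherwise. The larger block mean is $\alpha+|\beta|$, which proves (a). For (b), take $z^+$ and $z^-$ to be the midpoints of $(y^*_{2+},y^*_{2-})$ and $(y^*_{1+},y^*_{1-}+\lambda)$.

For (c), sum over the unordered pairs $\{i,i'\}$ lying in a common block:

$$\langle\Pi c,\bar x-c\rangle=\frac1{n^2}\sum(c_i-c_{i'})\big((r_{i+}-r_{i'+})-(r_{i-}-r_{i'-})\big).$$

Take $c_i>c_{i'}$, with upper faces $j$ and $j'$. Put $t=y_j(0)-y_{j'}(0)$, so that $c_i-c_{i'}\le\min(1,t)$. If $m_j>m_{j'}$, then (11) gives $t\le E_j+2E_{j'}$. Otherwise $y_j-y_{j'}\le t+E_j$, and so $r_j-r_{j'}\ge-e^2s(\min(1,t)+E_j)$. In both cases

$$(c_i-c_{i'})(r_j-r_{j'})\ge-Cs\big(\min(1,t)^2+E_j+E_{j'}\big).$$

Also $\min(1,t)\le C(|c_i-x^*_i|+|c_{i'}-x^*_{i'}|)$, since $x_i^*=x^*_{i'}\in[0.4,0.7]$. The lower faces are handled by reflection. Summing over the pairs proves (c). □

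By (a), a box displaced along the kink is displaced towards larger $\alpha$. By (c), the displacement does almost nothing to reduce $|\Pi c|$.

### 4.2 The lower bound

**Theorem 9** *For each $A\in(0,1)$ and $\sigma>0$ there are $\epsilon,\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$ be divisible by 4, let $h_{\min}\in(0,1)$, and put*

$$T=\exp\left(\frac{\kappa n}{\min\{\sqrt n,\ \log(e/h_{\min})\}}\right).$$

*With probability at least $1-1/T$, the first $T$ points evaluated by Algorithm 1 on Example 1 all have $\psi>\epsilon$.*

*Proof* We choose $\eta$ small, then $\zeta$ small in terms of $\eta$, and then $n_0$ large. The constants $C$ and $\kappa_i$ do not depend on these choices. Put

$$H=\min\{\zeta\sqrt n,\ 3+\log(1/h_{\min})\},\qquad K=\zeta^2n/H .$$

Then $1\le H\le K$ and $\zeta\sqrt n\le K\le\zeta^2n$. It suffices to prove the claim with $T=e^{K/4}$ and $\epsilon=\eta^4$.

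*Step 1: a likely event.* By Lemma 4, a sweep has $\sum_{z_k\le H}\varphi(d_k)\le CK$ with probability at least $1-e^{-K}$. The terms with $d_k>1$ then contribute at most $CK$ to $\sum_j\Delta_j$. The others have $Z_k\le H+1$, so by (3) there are at most $CnH$ of them. By the Cauchy–Schwarz inequality they contribute at most $C\sqrt{nHK}=C\zeta n$. Hence

$$\textstyle\sum_j\Delta_j\le\eta^2n. \tag{13}$$

Let $x$ be drawn from a box with centre $\bar x$ and front $z_k$. Its coordinates are independent, with ranges at most $2e^{2-z_k}$. By Hoeffding's inequality [5], with probability at least $1-6\exp(-\eta^4n/(2e^4))$,

$$|\alpha(x-\bar x)|,\quad|\beta(x-\bar x)|,\quad|\langle\Pi c,x-\bar x\rangle|\ \le\ \eta^2e^{-z_k}. \tag{14}$$

Next, pair off the coordinates within each block. Then $|\Pi x|^2\ge\frac1{2n}\sum(x_i-x_{i'})^2$, summed over these $n/2$ pairs. Suppose at least half the sides of the box have length at least $l=e^{-z_k-\lambda-1}$. Then at least $n/4$ pairs independently have $|x_i-x_{i'}|\ge l/4$, each with probability at least $1/2$. So, with probability at least $1-e^{-n/32}$,

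$$|\Pi x|\ge\kappa_0e^{-z_k} \tag{15}$$

for some $\kappa_0>0$. The supposition holds under (13) whenever $z_k\le H$. Indeed, each coordinate has a face with $y_j(0)\le\log2$, and this face has $y_j(k)\le\max(\log2,\,z_k+\lambda+\Delta_j)$. The same pairing argument gives $|\Pi x^{(0)}|\ge\kappa_0$.

By a union bound, with probability at least $1-1/T$ these statements hold for all sweeps and samples among the first $T$ evaluations, with (15) required only when $z_k\le H$. We assume this, and the rest of the proof is deterministic.

*Step 2: the final approach.* Suppose one of these points has $\psi\le\eta^4$. Then some control point is within $\eta^2$ of $x^*$, whereas $|x^{(0)}-x^*|\ge\kappa_0>\eta$. So there are successive control points $c_0,\dots,c_M$ with

$$|c_0-x^*|>\eta,\qquad |c_l-x^*|\le\eta\ \ (1\le l\le M),\qquad|c_M-x^*|\le\eta^2 .$$

Write $\alpha_l=\alpha(c_l-x^*)$ and $\beta_l=\beta(c_l-x^*)$. Let $z_k$ be the front of the box which produced $c_{l+1}$, and put $s_l=\max(e^{-z_k},e^{-H})$. Then $\|c_{l+1}-c_l\|_\infty\le e^2s_l$.

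Call this move *tiny* if $z_k>H$. Every box used has $2e^{2-z_k}>h_{\min}$, so tiny moves occur only when $H=K=\zeta\sqrt n$. Their $s_l$ therefore sum to at most $Te^{-K}\le\eta^3$. For the other moves (15) applies. Thus $s_l\le C\eta$ for every $l$.

*Step 3: a rejected sample near the kink.* Put $\kappa_2=\kappa_1(1-A)/4$. Let $1\le l<M$, and let $t\le e^{-2}$ satisfy $\max(2e^2s_l,|\beta_l|)\le\kappa_2t$. We claim that the sweep which produced $c_{l+1}$ contains a sample $x$ with

$$\psi(x)\ge\psi(c_l),\quad\|x-c_l\|_\infty\le e^2t,\quad|\beta(x-x^*)|\le2\eta^2t,\quad\alpha(x-c_l)\ge\kappa_2t. \tag{16}$$

Choose levels congruent to $z^+$ and $z^-$ in $[-\log t,-\log t+\lambda]$. This interval lies in $[2,-\log s_l)$. So the first boxes with these levels come no later than the box which produced $c_{l+1}$. By Lemma 8(b), $\beta(\bar x-x^*)$ has opposite signs at these two boxes.

Every box between them has a level in the same interval, so one cut changes $\beta(\bar x)$ by at most $e^2t/n\le\eta^2t$. Hence one of these boxes has $|\beta(\bar x-x^*)|\le\eta^2t$. Lemma 8(a) gives $\alpha(\bar x-c_l)\ge(3\kappa_2-\eta^2)t$ for that box. By (14), its sample $x$ satisfies the last three inequalities in (16). Since $\kappa_2t>e^2s_l$, this sample is not $c_{l+1}$. So it was rejected, which proves the claim.

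*Step 4: moves which are not tiny increase $\alpha$.* Let $1\le l<M$, and apply (16) with $t=\max(2e^2s_l,|\beta_l|)/\kappa_2\le C\eta$. This gives

$$0\le\psi(x)-\psi(c_l)\le C\eta t-\sigma|\beta_l|,$$

and so $|\beta_l|\le C\eta s_l$. Since $\psi(c_{l+1})<\psi(c_l)$, we also have

$$\sigma|\beta_{l+1}|\le\sigma|\beta_l|+2\eta e^2s_l\le C\eta s_l .$$

If the move is not tiny, Lemma 8(a) and (14) now give $\alpha_{l+1}-\alpha_l\ge\kappa_1s_l/2$. As $|\alpha_1|\le\eta$ and $|\alpha_M|\le\eta^2$, it follows that

$$\sum_{l=1}^{M-1}s_l\le C\eta\qquad\text{and}\qquad\alpha_1\le2\eta^2. \tag{17}$$

*Step 5: the contradiction.* For a move with $l\ge1$ which is not tiny, Lemma 8(c) and (14) give

$$|\Pi c_{l+1}|^2\ge|\Pi c_l|^2+2\langle\Pi c_l,c_{l+1}-c_l\rangle\ge|\Pi c_l|^2-C\eta^2s_l .$$

Tiny moves change $|\Pi c_l|^2$ by at most $C\eta^3$ in total. Since $|\Pi c_M|\le\eta^2$, (17) shows that $|\Pi c_l|\le C\eta^{3/2}$ for $1\le l\le M$. By (15), $s_l\le C\eta^{3/2}$ for $0\le l<M$.

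In particular $|c_1-x^*|\ge\eta-C\eta^{3/2}$, so $M\ge2$. Both $|\Pi c_1|$ and $|\beta_1|$ are $O(\eta^{3/2})$, and $\alpha_1\le2\eta^2$. Therefore $\alpha_1\le-\eta/2$.

Now apply (16) with $l=1$ and $t=\eta^{5/4}$. The resulting sample satisfies

$$\begin{aligned}0\le\psi(x)-\psi(c_1)&\le2\langle c_1-x^*,x-c_1\rangle+e^4t^2+2\sigma\eta^2t\\&\le-\kappa_2\eta t+C\eta^{5/4}t .\end{aligned}$$

This is false for small $\eta$. □

A kink can also come from the measure of infeasibility, for which [12] permits any norm. The next result concerns smooth convex constraints.

**Corollary 10** *In the setting of Theorem 9, choose $\epsilon'>0$ with $\epsilon'+\sigma\sqrt{\epsilon'}<\epsilon$. Apply F-OSCARS to the constraints*

$$|x-x^*|^2-\epsilon'\le0,\qquad\pm\sigma\beta(x-x^*)\le0,$$

*using the 1-norm in $\theta$. Suppose that $f$ is constant, or that $\Theta\le G(\epsilon-\epsilon')$. With probability at least $1-1/T$, the first $T$ points evaluated all have $\theta>G(\epsilon-\epsilon')$.*

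*Proof* Wherever $\psi>\epsilon$, the first constraint is violated and $\theta=G(\psi-\epsilon')$. So the run agrees with Algorithm 1 on $\psi$ until a point with $\psi\le\epsilon$ is drawn. □

## 5 Shallow cuts and the full filter

We now let $A$ decrease with $n$, and allow the filter to contain several points. Put $V=\|[g]_+\|_2^2$ and $\theta=G(\sqrt V)$, and write $\tau=G(\sqrt\nu)$ with $\nu>0$.

**Assumption 11**

(a) Problem (1) is feasible, with optimal value $f^*$, and $f=\max(f_1,\dots,f_m)$. The functions $V,f_1,\dots,f_m$ are convex on $\Omega$. Their gradients are $L$-Lipschitz and have 2-norm at most $L$.

(b) Wherever $V\le\max(\nu,V(x^{(0)}))$, their negative gradients are inward with margin $r_0\in(0,1/2]$.

(c) The control point is chosen uniformly from a filter of at most $N$ points, and $\Theta\ge\tau$ throughout.

(d) If the control point stays in the filter, its box is cut, even when the sample dominates some other filter point.

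Part (a) allows any number of smooth convex inequalities and linear equalities. Part (d) is our one change to the rules of [12]. It has no effect when the filter is a single point. Given $\epsilon>0$, put

$$A=\frac1{18\sqrt n},\quad\delta=\min(\epsilon,\nu),\quad\omega=\frac{\delta}{288L\sqrt n},\quad s=\min\Big(r_0,\frac\omega n\Big),\quad\Gamma=\frac{L\omega s}2 . \tag{18}$$

Divide a run into two phases. The first lasts until a point with $V\le\nu$ is found. In it the *merit function* is $V$, and the *incumbent* is the sample of least $V$. In the second phase the merit function is $f$, and the incumbent is the sample of least $f$ with $V\le\nu$. This phase ends when the incumbent has $f\le f^*+\epsilon$. The rules for dominance and pruning always keep the incumbent in the filter.

We use one published estimate. A log-concave density on $\mathbb R^\ell$ with mean zero and identity covariance is at least $2^{-8\ell}$ on the ball of radius $1/9$ about the origin [8, Theorem 5.14].

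**Lemma 12** *Let Assumption 11 and (18) hold, and let $c$ be the incumbent in either phase. Let $x$ be the first sample of a sweep at $c$ with $\|x-c\|_\infty\le s$. Given the box it is drawn from, with probability at least $p_0=\kappa_m\omega^{m+1}$ this sample lowers the merit function by at least $\Gamma$ and has $V(x)\le\max(\nu,V(c))$. Here $\kappa_m>0$ depends only on $m$.*

*Proof* Call $V$ active if $V(c)>\nu/2$. In the second phase, call $f_i$ active if $f_i(c)>f^*+\epsilon/2$. At least one function is active. Let $u$ be the unit vector from $c$ towards a solution of (1). By convexity, the negative gradient $v$ of each active function has $v^Tu\ge\delta/(2\sqrt n)$. In particular $\omega\le1/144$. Let $S$ be the span of these gradients, let $\ell\le m+1$ be its dimension, and let $u'$ be the projection of $u$ onto $S$.

Every earlier cut left its face further than $(1-A)s$ from $c$. So $U=(x-c)/s$ is uniform on a box $\prod_i[-\rho_{i-},\rho_{i+}]$ with $\rho_j\in[1-A,1]$, except where face $j$ is a bound within $s$ of $c$. Raise these exceptional $\rho_j$ to 1. By Assumption 11(b), a coordinatewise monotone coupling shows that this can only lower all the active values $v^TU$ simultaneously.

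The mean of $U$ now has norm at most $A\sqrt n/2=1/36$, and its covariance lies between $I/4$ and $I/3$. Its projection onto $S$ is log-concave. So that projection has density at least $2^{-8\ell}$ within $1/18$ of its mean, and hence within $1/36$ of the origin.

This region contains the ball in $S$ of radius $\omega$ about $u'/72$, which therefore has probability at least $\kappa_m\omega^{m+1}$. On this ball $v^TU\ge L\omega$ for each active $v$. Each active function then falls by at least $L\omega s-Lns^2/2\ge\Gamma$. Each other function rises by at most $L\sqrt n\,s\le\delta/288$. The conclusion follows from the thresholds used to define activity. □

It remains to show that small improvements, which may come from any filter point, do not restart the incumbent's sweep too often.

**Theorem 13** *Let Assumption 11 and (18) hold, let $h_{\min}\le s/2$, and fix $m$. Given $x^{(0)}$, the expected number of evaluations until a point with $\theta\le\tau$ and $f\le f^*+\epsilon$ is found is bounded by a polynomial in $n$, $N$, $L/\delta$ and $1/h_{\min}$.*

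*Proof* With $\Lambda$ as in (4), put

$$W=N(N+2)\Lambda,\qquad h=\frac{p_0h_{\min}}{16W},\qquad\delta'=\min\Big(\Gamma,\frac{p_0\delta h}{16n^2W}\Big).$$

Let $\psi$ be the current merit function, and let $\psi_0$ be its value at the incumbent. An iteration makes *progress* if it lowers $\psi_0$ by at least $\delta'$, or ends the phase. A box is *thin* if it has a side shorter than $h$. A sample $x$ is a *nuisance* if either

- it is within $2h$ of its control point in the $\infty$-norm, or
- it comes from a box which is not thin, and $\psi_0-\delta'<\psi(x)\le\psi_0$.

Only a nuisance can turn a box thin.

The first kind of nuisance has conditional probability at most $4h/h_{\min}$. For the second kind, $\psi(x)$ exceeds $\min_\Omega\psi$ by at least $\delta/2$. By convexity, almost every such $x$ has $|\partial_i\psi(x)|\ge\delta/(2n)$ for some $i$. On a line parallel to axis $i$, convexity confines the points with this slope and with $\psi_0-\delta'<\psi\le\psi_0$ to a set of length at most $4n\delta'/\delta$. So each sample is a nuisance with conditional probability at most

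$$\frac{4h}{h_{\min}}+\frac{4n^2\delta'}{\delta h}\le\frac{p_0}{2W}. \tag{19}$$

Divide the run into rounds. A round waits first until no thin box remains, then until the incumbent's box is $\Omega$, and then until the incumbent's sweep yields a sample within $s$ of it. No reset can intervene in the last stage, because $h_{\min}<(1-A)s$. The round is stopped early at any progress or nuisance. In the last two stages, any change of incumbent is one of these.

Each filter point is selected with probability at least $1/N$. So by (4) and Assumption 11(d), a given box is reset or discarded within $N\Lambda$ iterations on average. There are at most $N$ thin boxes to begin with, so a round has expected length at most $W$. By (19), it contains a nuisance with probability at most $p_0/2$.

If the round reaches the sample awaited in its last stage, that sample makes progress with conditional probability at least $p_0$, by Lemma 12. Otherwise the round ends in progress or a nuisance. Hence each round makes progress with conditional probability at least $p_0/2$.

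Each merit function varies by at most $L\sqrt n$ on $\Omega$. The expected number of iterations is therefore at most $(4W/p_0)(1+L\sqrt n/\delta')$, which has the stated form. □

Example 1 with $\sigma=1/5$ satisfies Assumption 11(a,b) from every starting point, with $V=0$, $m=2$, $L=1$ and $r_0=1/5$. Build the example for depth $0.9$, take $h_{\min}=n^{-2}$, and let $n$ be large. With $A=0.9$, the unmodified method needs $\exp(\Omega(n/\log n))$ evaluations to reach a certain fixed accuracy, with high probability. With $A=1/(18\sqrt n)$, it reaches that accuracy on the same function in a polynomial expected number of evaluations.

## 6 Conclusion

One side cuts of fixed depth do cause a superpolynomial curse of dimensionality, and one kink in a convex function is enough to produce it. The cause is the displacement of the boxes. Slow shrinking is not responsible, since shallow cuts shrink the boxes more slowly still and solve the same example in polynomial time. On the smooth convex problems of Theorem 7 the displacement averages out, and every fixed depth gives a polynomial bound.

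These results are asymptotic, and no numerical experiments are reported. The constants in Theorem 9 do not indicate the dimension at which the effect becomes visible, and the exponents in Theorems 7 and 13 are not claimed to be sharp. The upper bounds exclude problems whose descent directions push against a bound. The fastest way to treat such bounds, and the behaviour for depths between $n^{-1/2}$ and a constant, are left open.
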